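\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{+}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[ISS for semilinear parabolic boundary control]{Input-to-state stability for semilinear parabolic boundary control: A short proof}
\author{Claude}
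\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Schwenninger concerns boundary control systems with a self-adjoint generator, an input operator bounded into $X_{-1/2}$, and a nonlinearity of linear growth which is locally H\"older in time, locally Lipschitz in the state and satisfies a dissipation inequality. For sufficiently smooth, compatible data it provides a unique global solution, which is classical and obeys $L^{q}$-input-to-state stability estimates for $2\le q\le\infty$. This note gives a short, self-contained proof. We show that the Picard iterates converge on every bounded time interval, so that no local solution has to be constructed and continued. Inputs of class $C^{1}$ suffice, and the stability constants are explicit.
\end{abstract}

\maketitle

\section{Introduction}

Input-to-state stability (ISS) asks for a bound on the state of a system which forgets the initial value and depends on the input only through its size. Think of a rod which is heated through its ends and cooled along its length, at a rate depending on the temperature profile:
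\begin{equation}\label{eq:rod}
\left\{\begin{aligned}
&\partial_{t}x=\partial_{\xi}^{2}x-\bigl(2+\sin\|\partial_{\xi}x(\cdot,t)\|_{L^{2}(0,1)}\bigr)x,\qquad \xi\in(0,1),\ t>0,\\
&{-\partial_{\xi}}x(0,t)=u_{1}(t),\qquad \partial_{\xi}x(1,t)=u_{2}(t),\qquad x(\cdot,0)=x_{0}.
\end{aligned}\right.
\end{equation}
With $X=L^{2}(0,1)$ and $U=\C^{2}$, the desired $L^{q}$-ISS estimate reads
\begin{equation}\label{eq:iss}
\|x(t)\|_{X}\le C_{1}\ee^{-\omega t}\|x_{0}\|_{X}+C_{2}\|u\|_{L^{q}(0,t;U)},
\end{equation}
where $\omega>0$. The rod is an instance of a \emph{semilinear boundary control system}
\begin{equation}\label{eq:bcs}
\dot x(t)=\fA x(t)+f(t,x(t)),\qquad \fB x(t)=u(t),\qquad x(0)=x_{0}.
\end{equation}
Schwenninger \cite[Theorem 3.4]{Sch} studied such systems when the generator is self-adjoint, the boundary operator is as regular as in Neumann control, and $f$ satisfies a local H\"older--Lipschitz condition, a linear growth bound and a dissipation inequality. His result is restated as Theorem~\ref{thm:main} below. For sufficiently smooth, compatible data it settles three questions:
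\begin{enumerate}[label=(\Roman*)]
\item global existence and uniqueness of a mild solution;
\item classical regularity of this solution;
\item the estimate \eqref{eq:iss} for $q\in[2,\infty]$.
\end{enumerate}
Given (I) and (II), a few lines of energy calculation yield (III). The weight of the proof thus lies on the first two points, and these are what we simplify.

The obstacle in (I) is that $f$ is Lipschitz only near each point. In infinite dimensions this does not give a Lipschitz constant on bounded sets, so an a priori bound alone does not produce a contraction. Our idea is to run the Picard iteration on the whole time interval nevertheless. Linear growth makes the iterates uniformly H\"older continuous. Hence, if they converge up to some time, they eventually stay near a \emph{compact} set for a little longer. There $f$ does have a Lipschitz constant, so they converge for a little longer, too. The same H\"older bound gives (II), and the same Lipschitz bound gives uniqueness.

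\subsection{Earlier proofs --- and what we borrow}

The proof in \cite{Sch} sketches how to carry the boundary input through the proofs of two theorems of Pazy \cite[Theorems 6.3.1 and 6.3.3]{Pazy}. A contraction argument gives a local solution, which is then shown to be H\"older continuous. Two linear results, \cite[Corollary 4.3.3]{Pazy} and \cite[Proposition 4.2.10]{TW}, make it classical. Finally the solution is continued. Written out, this last step involves a maximal solution, a Gronwall inequality with singular kernel, the existence of a limit at the end of the maximal interval, and a restart from that limit; compare \cite[Section 3.3]{Henry}. The proof below needs neither the local existence theorem nor the continuation theorem, and the little linear regularity it uses is proved in Proposition~\ref{prop:S}.

Related well-posedness results by Schmid \cite{Schmid} and Mironchenko \cite{Mir} allow much more general linear parts. They also proceed through local and maximal solutions, and work with nonlinearities which are Lipschitz on bounded sets. For ISS of bilinear feedback systems see \cite{HJST}, and for a survey of the field see \cite{MP}.

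The individual tools used here are not new. Subtracting a lift of the boundary data is Fattorini's device \cite{Fat}, and exponentially weighted norms are Bielecki's \cite{Bie}. Looking at the largest interval on which the iterates converge is an idea from the literature on global convergence of successive approximations; for that subject see \cite{Vid} and, in the context of mild solutions, \cite{BSB}. Proposition~\ref{prop:S} collects textbook computations, cf.\ \cite[Chapter 4]{Pazy}. The energy argument for (III) is that of Zheng and Zhu \cite{ZZ}, in the abstract form given in \cite{Sch}. Our contribution is the short route to (I) and (II) which results from combining these tools.

\subsection{Notation}

Throughout, $X$ is a Hilbert space with norm $\|\cdot\|$, $U$ is a Banach space and $\Rp=[0,\infty)$. Domains of operators carry the graph norm. For a self-adjoint operator $A\le\omega_{A}I$ on $X$ we put
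\[
\Lambda=(\omega_{A}+1)I-A\ge I,\qquad V=X_{1/2}=D(\Lambda^{1/2}),\qquad \|v\|_{V}=\|\Lambda^{1/2}v\|\ge\|v\|.
\]
For $\alpha>0$, the space $X_{-\alpha}$ is the completion of $X$ under $\|\Lambda^{-\alpha}\cdot\|$. The operator $\Lambda$ extends to isometric isomorphisms $X\to X_{-1}$ and $V\to X_{-1/2}$, and the inner product $\langle\cdot,\cdot\rangle$ extends to the duality between $X_{-1/2}$ and $V$. We write $A_{-1}\colon X\to X_{-1}$ for the extension of $A$, and $T$ both for the semigroup generated by $A$ and for its extension to $X_{-1}$.

\section{Preliminaries on linear boundary control systems}\label{sec:linear}

\begin{definition}[Linear boundary control system]
A pair of closed linear operators $\fA\colon D(\fA)\subset X\to X$ and $\fB\colon D(\fA)\to U$ is a \emph{boundary control system} if $A=\fA|_{\ker\fB}$ generates a $C_{0}$-semigroup and $\fB$ has a right inverse $B_{0}\in\cL(U,D(\fA))$. Its \emph{input operator} is $B=\fA B_{0}-A_{-1}B_{0}$.
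\end{definition}

From now on we assume that
\begin{enumerate}[label=(\roman*)]
\item $A$ is self-adjoint and $A\le\omega_{A}I$ for some $\omega_{A}\in\R$;
\item $B\in\cL(U,X_{-1/2})$.
\end{enumerate}
For $v\in D(\fA)$ we have $v-B_{0}\fB v\in D(A)$, and therefore
\begin{equation}\label{eq:split}
\fA v=A_{-1}v+B\fB v .
\end{equation}
Moreover, $\Lambda B_{0}=(\omega_{A}+1)B_{0}-\fA B_{0}+B$ lies in $\cL(U,X_{-1/2})$, so $B_{0}\in\cL(U,V)$.

Fix $\tau>0$. By the spectral theorem and $\sup_{\nu>0}\nu^{\alpha}\ee^{-t\nu}=(\alpha/\ee)^{\alpha}t^{-\alpha}$, there is a constant $M$ such that for $0<t\le\tau$
\begin{equation}\label{eq:smooth}
\begin{aligned}
\|T(t)\|_{\cL(X,V)}&\le Mt^{-1/2},&\qquad \|AT(t)\|_{\cL(X,V)}&\le Mt^{-3/2},\\
\|AT(t)\|_{\cL(V,X)}&\le Mt^{-1/2},& \|AT(t)\|_{\cL(X)}&\le Mt^{-1}.
\end{aligned}
\end{equation}
All the linear theory we need concerns the convolution
\[
(Sh)(t)=\int_{0}^{t}T(r)h(t-r)\dd r,\qquad t\in[0,\tau].
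\]

\begin{proposition}\label{prop:S}
The operator $S$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $\mu>0$, $t\in(0,\tau]$, $q\in\{1,\infty\}$ and $h\in L^{q}(0,t;X)$,
\[
\|\ee^{-\mu\cdot}Sh\|_{L^{q}(0,t;V)}\le M\sqrt{\pi/\mu}\;\|\ee^{-\mu\cdot}h\|_{L^{q}(0,t;X)}.
\]
\item For $h\in C([0,\tau];X)$ and $0\le t\le t+\delta\le\tau$,
\[
\|Sh(t+\delta)-Sh(t)\|_{V}\le 6M\sqrt{\delta}\,\|h\|_{L^{\infty}(0,\tau;X)}.
\]
\item If $h$ is H\"older continuous from $[0,\tau]$ to $X$, or continuous from $[0,\tau]$ to $V$, then $z=Sh$ lies in $C([0,\tau];D(A))\cap C^{1}([0,\tau];X)$ and $\dot z=Az+h$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is Young's inequality for the kernel $Mr^{-1/2}\ee^{-\mu r}$.

(b) The difference equals
\[
\int_{0}^{\delta}T(r)h(t+\delta-r)\dd r+\int_{0}^{\delta}\!\int_{0}^{t}AT(r+\sigma)h(t-r)\dd r\dd\sigma .
\]
By \eqref{eq:smooth}, the two terms have $V$-norm at most $2M\sqrt{\delta}\,\|h\|_{L^\infty}$ and $4M\sqrt{\delta}\,\|h\|_{L^\infty}$.

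(c) In the two cases we have, respectively,
\begin{align*}
Az(t)&=\int_{0}^{t}AT(r)[h(t-r)-h(t)]\dd r+(T(t)-I)h(t),\\
Az(t)&=\int_{0}^{t}AT(r)h(t-r)\dd r .
\end{align*}
Indeed, $A$ is closed, and by \eqref{eq:smooth} the integrands are bounded in $X$ by $Cr^{\gamma-1}$, with $C,\gamma>0$ independent of $t$. Dominated convergence shows that $Az$ is continuous. Finally, Fubini's theorem and the identity $A\int_{0}^{s}T(r)v\dd r=T(s)v-v$ give $A\int_{0}^{t}z=z(t)-\int_{0}^{t}h$. Thus $z(t)=\int_{0}^{t}(Az+h)$.
\end{proof}

The boundary input can be expressed through $S$ as well. Let $x_{0}\in V$ and $u\in C^{1}(\Rp;U)$ be \emph{compatible}, that is, $A_{-1}x_{0}+Bu(0)\in X$. Then $A_{-1}(x_{0}-B_{0}u(0))\in X$, which means that $x_{0}-B_{0}u(0)\in D(A)$. Hence the lift
\[
p(t)=x_{0}-B_{0}u(0)+B_{0}u(t)
\]
is of class $C^{1}$ both in $D(\fA)$ and in $V$, with $p(0)=x_{0}$ and $\fB p=u$. By \eqref{eq:split}, the derivative of $s\mapsto T(t-s)p(s)$ in $X_{-1}$ is $T(t-s)[\dot p-\fA p+Bu](s)$. Integration over $[0,t]$ yields
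\begin{equation}\label{eq:w}
w(t):=T(t)x_{0}+\int_{0}^{t}T(t-s)Bu(s)\dd s=p(t)+S(\fA p-\dot p)(t).
\end{equation}
In particular, $w\colon[0,\tau]\to V$ is $\frac12$-H\"older continuous, by Proposition~\ref{prop:S}(b).

\section{ISS for semilinear boundary control systems}\label{sec:semi}

Let $f\colon\Rp\times V\to X$. For a $V$-valued function $x$ we write $F(x)=f(\cdot,x(\cdot))$.

\begin{definition}[Classical and mild solutions]\label{def:sol}
A function $x\colon[0,\tau]\to V$ is a \emph{classical solution} if it lies in $C([0,\tau];D(\fA))\cap C^{1}([0,\tau];X)$ and satisfies \eqref{eq:bcs} on $[0,\tau]$. It is a \emph{mild solution} if $x\in C([0,\tau];X)$, $F(x)\in L^{1}(0,\tau;X)$ and
\begin{equation}\label{eq:mild}
x(t)=T(t)x_{0}+\int_{0}^{t}T(t-s)\bigl[f(s,x(s))+Bu(s)\bigr]\dd s,\qquad t\in[0,\tau].
\end{equation}
A function on $\Rp$ is a \emph{global} solution if it is a solution on $[0,\tau]$ for every $\tau>0$.
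\end{definition}

The condition $F(x)\in L^{1}$ is not spelled out in \cite{Sch}. It only serves to give the integral a meaning, and Remark~\ref{rem:baire} shows that the theorem holds without it.

\begin{theorem}[cf.\ {\cite[Theorem 3.4]{Sch}}]\label{thm:main}
Let $(\fA,\fB)$ be a boundary control system satisfying \textup{(i)} and \textup{(ii)}. Assume the following about $f\colon\Rp\times V\to X$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Each point of $\Rp\times V$ has a neighbourhood on which, for some $L>0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:lip}
\|f(t,v)-f(s,v')\|\le L\bigl(|t-s|^{\theta}+\|v-v'\|_{V}\bigr).
\end{equation}
\item There is a nondecreasing $k\colon\Rp\to\Rp$ with $\|f(t,v)\|\le k(t)(1+\|v\|_{V})$ on $\Rp\times V$.
\item There are $m_{1},m_{2}\in\R$ with $\Re\langle f(t,v),v\rangle\le-m_{1}\langle A_{-1}v,v\rangle+m_{2}\|v\|^{2}$ on $\Rp\times V$.
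\item The number $c=\min\{1-m_{1},\,-(1-m_{1})\omega_{A}-m_{2}\}$ is positive.
\end{enumerate}
Let $x_{0}\in V$ and $u\in C^{1}(\Rp;U)$ satisfy $A_{-1}x_{0}+Bu(0)\in X$. Then \eqref{eq:bcs} has a unique global mild solution $x$, and $x$ is a global classical solution. With $b=\|B\|_{\cL(U,X_{-1/2})}$, it satisfies
\begin{equation}\label{eq:main}
\|x(t)\|\le\ee^{-ct/2}\|x_{0}\|+b\,c^{\frac1q-1}\|u\|_{L^{q}(0,t;U)}
\end{equation}
for all $t>0$ and $q\in[2,\infty]$.
\end{theorem}

\begin{rem}
The inputs in \cite{Sch} belong to $W^{2,1}(\Rp;U)\subset C^{1}(\Rp;U)$, so the statement given there is included. Condition (1) is local H\"older--Lipschitz continuity in its usual sense, with both points varying in the neighbourhood. The display in \cite{Sch} names one of them as the centre, but the usual condition is the one meant: it is the hypothesis of \cite[Theorem 6.3.1]{Pazy}, on which the proof in \cite{Sch} rests.
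\end{rem}

We use (1) only through the following observation, in which $v'$ is unrestricted.

\begin{lemma}\label{lem:compact}
Assume \textup{(1)} and \textup{(2)}. Let $\tau>0$ and let $K\subset V$ be compact. Then there are $\rho,L>0$ and $\theta\in(0,1)$ such that \eqref{eq:lip} holds for all $s,t\in[0,\tau]$ and all $v,v'\in V$ with $\dist_{V}(v,K)<\rho$.
\end{lemma}

\begin{proof}
Use the distance $d=|t-s|+\|v-v'\|_{V}$ on $[0,\tau]\times V$. Finitely many open neighbourhoods from (1) cover $[0,\tau]\times K$, and we may take the same $L$ and $\theta$ for all of them. Choose $\rho>0$ so that each ball of radius $2\rho$ centred in $[0,\tau]\times K$ lies in one of these neighbourhoods. This settles the case $d<\rho$. If $d\ge\rho$, then (2) bounds the left side of \eqref{eq:lip} by $k(\tau)(2+2\|v\|_{V}+d)\le Cd$, since $v$ ranges over a bounded set. As $|t-s|\le\tau^{1-\theta}|t-s|^{\theta}$, it remains to enlarge $L$.
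\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to work on an arbitrary interval $[0,\tau]$, because uniqueness makes the solutions for different $\tau$ consistent. By \eqref{eq:w}, equation \eqref{eq:mild} reads $x=w+SF(x)$. Define functions $y_{n}\in C([0,\tau];V)$ by
\[
y_{0}=w,\qquad y_{n+1}=w+SF(y_{n}),
\]
and write $|y|_{\mu,t}=\max_{0\le s\le t}\ee^{-\mu s}\|y(s)\|_{V}$.

\smallskip\noindent
\emph{Step 1: The iterates are uniformly H\"older continuous.}
For large $\mu$, condition (2) and Proposition~\ref{prop:S}(a) give
\[
|y_{n+1}|_{\mu,\tau}\le|w|_{\mu,\tau}+\tfrac12\bigl(1+|y_{n}|_{\mu,\tau}\bigr).
\]
Hence the $y_{n}$ are uniformly bounded in $V$, and by (2) the $F(y_{n})$ are uniformly bounded in $X$. Proposition~\ref{prop:S}(b) now provides a constant $H$ such that
\begin{equation}\label{eq:holder}
\|y_{n}(t)-y_{n}(s)\|_{V}\le H|t-s|^{1/2}\qquad\text{for all $n$ and all $s,t\in[0,\tau]$.}
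\end{equation}

\smallskip\noindent
\emph{Step 2: The iterates converge.}
Let $t_{0}$ be the supremum of those $t\in[0,\tau]$ for which $(y_{n})$ converges in $C([0,t];V)$. The value $t=0$ qualifies, as $y_{n}(0)=x_{0}$. By \eqref{eq:holder}, the sequence is also uniformly Cauchy on $[0,t_{0}]$. Call its limit $x$, and take $\rho,L,\theta$ from Lemma~\ref{lem:compact} for the compact set $K=x([0,t_{0}])$.

Choose $\delta>0$ with $H\sqrt\delta<\rho$ and put $t_{1}=\min\{t_{0}+\delta,\tau\}$. By \eqref{eq:holder}, for all large $n$ we have $\dist_{V}(y_{n}(t),K)<\rho$ throughout $[0,t_{1}]$. Now fix $\mu$ with $LM\sqrt{\pi/\mu}\le\frac12$. For these $n$, the lemma and Proposition~\ref{prop:S}(a) yield
\[
|y_{n+2}-y_{n+1}|_{\mu,t_{1}}\le\tfrac12\,|y_{n+1}-y_{n}|_{\mu,t_{1}} .
\]
Thus $(y_{n})$ converges in $C([0,t_{1}];V)$. So $t_{1}\le t_{0}$, which forces $t_{0}=\tau$. By the lemma, $F(y_{n})\to F(x)$ uniformly. Therefore $x=w+SF(x)$, and $x$ is a mild solution.

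\smallskip\noindent
\emph{Step 3: The limit is classical.}
The bound \eqref{eq:holder} passes to $x$, so by the lemma $F(x)$ is H\"older continuous in $X$. The same is true of $\fA p$, while $\dot p$ is continuous in $V$. Hence Proposition~\ref{prop:S}(c) applies to both terms of
\[
z:=x-p=S\bigl(\fA p+F(x)\bigr)-S\dot p .
\]
It gives $z\in C([0,\tau];D(A))\cap C^{1}([0,\tau];X)$ and $\dot z=Az+\fA p+F(x)-\dot p$. Since $\fB z=0$ and $z(0)=0$, the function $x=z+p$ is a classical solution.

\smallskip\noindent
\emph{Step 4: Uniqueness.}
Let $y$ be any mild solution and put $h=F(y)-F(x)$. Then $y-x=Sh$, and the lemma gives $\|h(t)\|\le L\|Sh(t)\|_{V}$. By Proposition~\ref{prop:S}(a),
\[
\|\ee^{-\mu\cdot}h\|_{L^{1}(0,\tau;X)}\le\tfrac12\|\ee^{-\mu\cdot}h\|_{L^{1}(0,\tau;X)}.
\]
So $h=0$ almost everywhere, and $y=x$.

\smallskip\noindent
\emph{Step 5: The ISS estimate.}
For $v\in V$ we have $\langle A_{-1}v,v\rangle=\omega_{A}\|v\|^{2}-(\|v\|_{V}^{2}-\|v\|^{2})$, where the bracket is nonnegative. Hence (3) and (4) give
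\[
\Re\langle A_{-1}v+f(t,v),v\rangle\le(1-m_{1})\langle A_{-1}v,v\rangle+m_{2}\|v\|^{2}\le-c\|v\|_{V}^{2}.
\]
By Step 3 and \eqref{eq:split}, $\dot x=A_{-1}x+F(x)+Bu$. Consequently
\[
\frac{\mathrm d}{\mathrm dt}\|x\|^{2}\le-2c\|x\|_{V}^{2}+2b\|u\|_{U}\|x\|_{V}\le-c\|x\|^{2}+\frac{b^{2}}{c}\|u\|_{U}^{2},
\]
and so
\[
\|x(t)\|^{2}\le\ee^{-ct}\|x_{0}\|^{2}+\frac{b^{2}}{c}\int_{0}^{t}\ee^{-c(t-s)}\|u(s)\|_{U}^{2}\dd s .
\]
By H\"older's inequality, the integral is at most $c^{\frac2q-1}\|u\|_{L^{q}(0,t;U)}^{2}$. Taking square roots gives \eqref{eq:main}.
\end{proof}

\begin{rem}[on the notion of mild solution]\label{rem:baire}
The fixed-point argument in \cite{Sch} yields uniqueness among solutions which are continuous in $V$, and Step~4 already covers a larger class. For completeness we check that uniqueness persists if $F(y)\in L^{1}$ is dropped from Definition~\ref{def:sol} and the integral in \eqref{eq:mild} is merely required to exist in $X_{-1}$.

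Let $y$ be such a solution, and put $\eta=y-x$, $h=F(y)-F(x)$ and $\varphi=\|\eta(\cdot)\|_{V}$. Then $\varphi$ is finite, and it is lower semicontinuous because $\eta$ is continuous in $X$. The function $h$ is measurable, since $y$ is the pointwise limit in $V$ of the continuous functions $T(1/n)y$. We have $\|h\|\le L\varphi$ and
\[
\eta(t)=T(t-s)\eta(s)+\int_{s}^{t}T(t-r)h(r)\dd r,\qquad s\le t.
\]
Let $Z\subset[0,\tau]$ be the closed set of points with no neighbourhood on which $\varphi$ is integrable. Suppose that $(\alpha,\beta)\subset[0,\tau]\setminus Z$. For $\alpha<s<s'<\beta$, the estimate of Step~4, applied on $[s,s']$, gives
\[
\int_{s}^{s'}\varphi\le2\ee^{\mu\tau}\int_{0}^{\beta-\alpha}\|T(r)\eta(s)\|_{V}\dd r.
\]
Let $s'\to\beta$ and $s\to\alpha$, using \eqref{eq:smooth} and the continuity of $\eta$ in $X$. As $\|T(r)\|_{\cL(V)}$ is bounded on $[0,\tau]$, we obtain
\begin{equation}\label{eq:gap}
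\int_{\alpha}^{\beta}\varphi\le C(\beta-\alpha)\varphi(\alpha),
\end{equation}
with $C$ independent of $\alpha$ and $\beta$. If $Z\ne\emptyset$, Baire's theorem gives a relatively open interval $I\subset[0,\tau]$ which meets $Z$ and for which $\varphi$ is bounded on $Z\cap I$. All components of $I\setminus Z$ but at most one have their left endpoint in $Z\cap I$. Summing \eqref{eq:gap} over the components shows that $\varphi$ is integrable on $I$, a contradiction. Thus $Z=\emptyset$, and \eqref{eq:gap} with $(\alpha,\beta)=(0,\tau)$ gives $y=x$.
\end{rem}

\begin{example}[The cooled rod]
For \eqref{eq:rod}, take $\fA v=v''$ on $H^{2}(0,1)$ and $\fB v=(-v'(0),v'(1))$. Then $A$ is the Neumann Laplacian, $\omega_{A}=0$ and $V=H^{1}(0,1)$. Integration by parts gives $\langle Bu,v\rangle=u_{1}\overline{v(0)}+u_{2}\overline{v(1)}$, so (ii) holds. The map $f(v)=-(2+\sin\|v'\|)v$ satisfies (1)--(4) with $k=3$, $m_{1}=0$, $m_{2}=-1$ and $c=1$. For $x_{0}\in H^{2}(0,1)$ and $u\in C^{1}(\Rp;\C^{2})$ with $\fB x_{0}=u(0)$, we conclude that
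\[
\|x(t)\|\le\ee^{-t/2}\|x_{0}\|+b\|u\|_{L^{q}(0,t;\C^{2})},\qquad q\in[2,\infty].
\]
\end{example}

\section{Concluding remarks}

The proof separates the roles of the hypotheses. Linear growth gives the H\"older bound \eqref{eq:holder}, the local Lipschitz condition is needed only near one compact set, and the dissipation conditions (3) and (4) enter only in Step~5. In particular, under (i), (ii), (1) and (2) alone, and for compatible data with $C^{1}$ input, the Picard iterates converge to the classical solution in $C([0,\tau];V)$ for every $\tau$.

The two main restrictions of the theorem in \cite{Sch} remain in place. Condition (2) excludes superlinear terms such as $f(v)=-v^{3}$, for which the bound in Step~1 is not available. Condition (ii) excludes Dirichlet control of the heat equation in $L^{2}$.

\begin{thebibliography}{99}

\bibitem{BSB}
K.~E. Bensatal, A.~Salim and M.~Benchohra,
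\emph{Existence and successive approximations of mild solution for integro-differential equations in Banach spaces},
Ann. West Univ. Timi\c{s}oara Math. Comput. Sci. (2024), 44--55, doi:10.2478/awutm-2024-0003.

\bibitem{Bie}
A.~Bielecki,
\emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires},
Bull. Acad. Polon. Sci. Cl. III \textbf{4} (1956), 261--264.

\bibitem{Fat}
H.~O. Fattorini,
\emph{Boundary control systems},
SIAM J. Control \textbf{6} (1968), 349--385.

\bibitem{Henry}
D.~Henry,
\emph{Geometric Theory of Semilinear Parabolic Equations},
Lecture Notes in Math. 840, Springer, 1981.

\bibitem{HJST}
R.~Hosfeld, B.~Jacob, F.~L. Schwenninger and M.~Tucsnak,
\emph{Input-to-state stability for bilinear feedback systems},
arXiv:2303.04563.

\bibitem{Mir}
A.~Mironchenko,
\emph{Well-posedness and properties of the flow for semilinear evolution equations},
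arXiv:2211.00433.

\bibitem{MP}
A.~Mironchenko and C.~Prieur,
\emph{Input-to-state stability of infinite-dimensional systems: recent results and open questions},
SIAM Rev. \textbf{62} (2020), 529--614.

\bibitem{Pazy}
A.~Pazy,
\emph{Semigroups of Linear Operators and Applications to Partial Differential Equations},
Springer, 1983.

\bibitem{Schmid}
J.~Schmid,
\emph{Well-posedness and stability of non-autonomous semilinear input-output systems},
arXiv:1904.10376.

\bibitem{Sch}
F.~L. Schwenninger,
\emph{Input-to-state stability for parabolic boundary control: Linear and semi-linear systems},
arXiv:1908.08317, version dated August 17, 2019.

\bibitem{TW}
M.~Tucsnak and G.~Weiss,
\emph{Observation and Control for Operator Semigroups},
Birkh\"auser, 2009.

\bibitem{Vid}
G.~Vidossich,
\emph{Global convergence of successive approximations},
J. Math. Anal. Appl. \textbf{45} (1974), 285--292.

\bibitem{ZZ}
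J.~Zheng and G.~Zhu,
\emph{Input-to-state stability with respect to boundary disturbances for a class of semi-linear parabolic equations},
Automatica \textbf{97} (2018), 271--277.

\end{thebibliography}

\end{document}
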